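# Regular Multipliers for the Spectral Abscissa at a Matrix with a Derogatory, Defective Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract** The spectral abscissa $\alpha$ is not regular at a matrix with a derogatory active eigenvalue. Grundel and Overton computed its subgradients at the simplest derogatory, defective matrix, motivated by optimality conditions for minimizing $\alpha$ over a matrix family. We ask which subgradients these conditions need. Suppose that a complex matrix has one active eigenvalue, that this eigenvalue is defective, and that a $C^1$ family through the matrix satisfies the basic constraint qualification. We prove that only regular subgradients are needed: their chain rule holds with equality, whatever the Jordan structure. Under a stronger qualification the result extends to several eigenvalues, to real matrices and to all spectral functions, provided that each eigenvalue involved is simple or defective, or that the parameters are complex. Such a family reproduces these eigenvalues, for any small perturbation of size $\epsilon$, at parameter distance $O(\epsilon)$. For generic complex families and eigenvalues of total multiplicity $m$, at least one of them derogatory, the chain rule is exact for all spectral functions if and only if there are at least $m+1$ parameters.

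**Keywords** Variational analysis · Spectral abscissa · Derogatory eigenvalue · Chain rule · Inverse eigenvalue problem

## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. The *spectral abscissa* $\alpha(X)$ of $X\in\mathbb F^{n\times n}$ is the largest real part of an eigenvalue of $X$, and the eigenvalues attaining it are *active*. An eigenvalue is *derogatory* if it has more than one Jordan block, and *defective* if it has a block of size at least two. Stabilization problems lead to the minimization of $\alpha(A(p))$ over parameters $p$, and their optimality conditions come from a chain rule.

Burke and Overton [6] showed that $\alpha$ is regular exactly where its active eigenvalues are nonderogatory. Optimality conditions in that case are studied in [5]. Burke and Eaton [4] extended the theory to convexly generated spectral max functions, again with regularity only in the nonderogatory case. At a derogatory eigenvalue, the standard chain rule supplies a multiplier somewhere in the full set of subgradients. Grundel and Overton [9] therefore sought to describe this set as tightly as possible, and they determined it for a $3\times3$ matrix. It is nonconvex and much larger than the set of regular subgradients.

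We ask whether the nonregular subgradients are ever needed as multipliers. For the matrix of [9], under the qualification that the standard chain rule already requires, they are not. The same is true for every Jordan structure of a sole active eigenvalue that is defective. The reason is an inverse eigenvalue theorem, and it applies to all spectral functions.

Exact formulas for regular normals to nonregular sets are known under additional conditions on the tangent cone; see Benko and Gfrerer [3]. The prototype is strong stationarity for complementarity constraints. Our proof instead uses the lowest order terms of the characteristic polynomial. These underlie Lidskii's perturbation theory [11], and their zero set was studied by Panyushev, Premet and Yakimova [13]; see also [12]. The use of topological degree in inverse eigenvalue problems goes back at least to Friedland [7].

Section 2 collects known results and Section 3 states ours. Section 4 gives a criterion for the chain rule to be exact, which we verify in Section 5. Section 6 treats the spectral abscissa and the need for our hypotheses. Section 7 treats generic families, and Section 8 concludes.

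## 2 Review of Known Results

We use the inner product $\langle Y,Z\rangle=\operatorname{Re}\operatorname{tr}Y^*Z$ and the terminology of [14]. Thus $Y$ is a *regular subgradient* of $f$ at $X$, written $Y\in\hat\partial f(X)$, if

$$f(X+Z)\ge f(X)+\langle Y,Z\rangle-o(\|Z\|).$$

The sets of subgradients and horizon subgradients are $\partial f(X)$ and $\partial^\infty f(X)$. Tangent cones are contingent cones. The *regular normals* to a set form the polar of its tangent cone, and *normals* are limits of regular normals. An eigenvalue $\mu$ of $X$ has algebraic multiplicity $m_\mu$ and spectral projector $\Pi_\mu$.

**Theorem 1** [6, Theorem 7.2 and Corollary 8.1] *Let $\mathbb F=\mathbb C$. Then $Y\in\hat\partial\alpha(X)$ if and only if*

$$Y^*=\sum_{\mu\text{ active}}\ \sum_{k\ge1}\theta_{\mu k}(X-\mu I)^{k-1}\Pi_\mu,\qquad \theta_{\mu1}\ge0,\quad \sum_\mu m_\mu\theta_{\mu1}=1,\quad \operatorname{Re}\theta_{\mu2}\ge0. \tag{1}$$

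*If $Y\in\partial^\infty\alpha(X)$, then $Y^*$ is nilpotent, commutes with $X$, and vanishes on the inactive generalized eigenspaces.*

Let $E_{ij}$ denote the matrix units, and let $J=E_{12}\in\mathbb C^{3\times3}$.

**Theorem 2** [9, Theorems 5 and 6] *The subgradients of $\alpha$ at $J$ are the matrices*

$$\begin{pmatrix}a&0&0\\ b&a&c\\ d&0&1-2a\end{pmatrix},\qquad a\in[0,\tfrac12],\qquad \operatorname{Re}\Big(b-\frac{cd}{1-3a}\Big)\ge0\ \text{ if }a\ne\tfrac13 .$$

*The horizon subgradients are all the matrices $bE_{21}+cE_{23}+dE_{31}$.*

A *family* through $X$ is a $C^1$ map $A$ from a neighborhood of $0$ in $\mathbb R^\ell$ to $\mathbb F^{n\times n}$ with $A(0)=X$. Its derivative at $0$ is $A'$, with adjoint $A'^*$. A family is *complex* if $\mathbb F=\mathbb C$, the parameter space is $\mathbb C^\ell$, and $A'$ is complex linear. By [14, Theorem 10.6], the *basic constraint qualification*

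$$\partial^\infty\alpha(X)\cap\ker A'^*=\{0\} \tag{2}$$

gives

$$A'^*\hat\partial\alpha(X)\subset\hat\partial(\alpha\circ A)(0)\subset\partial(\alpha\circ A)(0)\subset A'^*\partial\alpha(X). \tag{3}$$

The first inclusion holds for any function and needs no qualification. However, it points the wrong way for necessary optimality conditions.

We also need Arnold's normal form. Fix a nonempty set $\Lambda$ of eigenvalues of $X$, closed under conjugation if $\mathbb F=\mathbb R$. The *cluster* of a nearby matrix at $\mu$ consists of its $m_\mu$ eigenvalues near $\mu$.

Let $\mu\in\Lambda$ have Jordan blocks of sizes $n_1\ge\dots\ge n_q$, and write $m=m_\mu$. Let $\mathcal V_\mu$ be the space of $q\times q$ polynomial matrices $Z(\lambda)$ with $\deg Z_{ij}<\min(n_i,n_j)$. The coefficients are real if $\mathbb F=\mathbb R$ and $\mu$ is real, and complex otherwise. We perturb the Jordan form by placing the coefficients of $Z_{ij}$, constant term first, in the last row of block $(i,j)$. The resulting cluster consists of the numbers $\mu+\lambda$, where $\lambda$ is a root of

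$$\det\big(\operatorname{diag}(\lambda^{n_i})-Z(\lambda)\big)=\lambda^m+\sum_{k=1}^m c_k(Z)\lambda^{m-k}. \tag{4}$$

Let $\mathcal V$ be the product of the $\mathcal V_\mu$ over $\mu\in\Lambda$, with one factor per conjugate pair if $\mathbb F=\mathbb R$. Let $\chi(Z)$ list all the coefficients $c_k$ of all the factors.

**Theorem 3** [1, 8] *There is an analytic submersion $\Phi$ from a neighborhood of $X$ to $\mathcal V$, holomorphic if $\mathbb F=\mathbb C$, such that $\Phi(X)=0$ and the clusters of $X'$ at $\Lambda$ are given by (4) with $Z=\Phi(X')$. Its derivative at $X$ is the identity on $\mathcal V$. The adjoint of this derivative identifies the linear functionals on $\mathcal V$ with the matrices $Y$ for which $Y^*$ commutes with $X$ and vanishes on the generalized eigenspaces outside $\Lambda$.*

We make this identification throughout.

## 3 Main Results

Let $\mathcal Z$ be the set of those $Y$ in Theorem 3 for which $Y^*$ has only one distinct eigenvalue $\theta_\mu$ on the generalized eigenspace of each $\mu\in\Lambda$. When $\Lambda$ is the set of active eigenvalues, let $\mathcal Z_\alpha$ consist of the $Y\in\mathcal Z$ with every $\theta_\mu$ real and $\operatorname{tr}Y=0$. If there is only one active eigenvalue, $\mathcal Z_\alpha$ consists of the nilpotent elements of $\mathcal Z$.

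**Theorem 4** *Let $A$ be a family through $X$ with $\mathcal Z_\alpha\cap\ker A'^*=\{0\}$. Suppose that either*

(a) *every active eigenvalue is simple or defective, or*

(b) *the family is complex and there is only one active eigenvalue.*

*Then*

$$\hat\partial(\alpha\circ A)(0)=A'^*\hat\partial\alpha(X). \tag{5}$$

*If $\mathbb F=\mathbb C$ and there is only one active eigenvalue, the condition $\mathcal Z_\alpha\cap\ker A'^*=\{0\}$ is equivalent to (2).*

For $\mathbb F=\mathbb R$ we regard $\alpha$ as a function on real matrices. We will see that $\hat\partial\alpha(X)$ then consists of the real matrices satisfying (1).

**Corollary 1** *Under the hypotheses of Theorem 4, let $0$ be a local minimizer of $\alpha\circ A$. Then exactly one $Y\in\mathbb F^{n\times n}$ satisfies (1) and $A'^*Y=0$. If some active eigenvalue is derogatory, the minimizer is not sharp: there is no $c>0$ with $\alpha(A(p))\ge\alpha(X)+c\|p\|$ near $0$.*

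To see what is gained, take $\beta\in\mathbb C^3$ and

$$A(p)=J+p_1E_{21}+p_2E_{23}+p_3E_{31}+(\beta^Tp)I,\qquad p\in\mathbb C^3 .$$

This family satisfies (2), and $A'^*$ maps the subgradient in Theorem 2 to $(b,c,d)+\bar\beta$. The choice $a=\frac13$ shows that $A'^*\partial\alpha(J)=\mathbb C^3$. So the necessary condition obtained from (3) holds for every $\beta$, even though $\partial\alpha(J)$ is known exactly. Corollary 1 requires $\beta_2=\beta_3=0$ and $\operatorname{Re}\beta_1\le0$.

Theorem 4 comes from a more general statement. Call a function *$\Lambda$-spectral* if it is defined near $X$, takes values in $\mathbb R\cup\{+\infty\}$, is finite at $X$, and depends only on the clusters at $\Lambda$. Consider two properties of a family.

**(E)** For every $\Lambda$-spectral function $f$, we have $\hat\partial(f\circ A)(0)=A'^*\hat\partial f(X)$.

**(R)** There is a constant $\kappa$ such that every $X'$ near $X$ has the same clusters at $\Lambda$ as some $A(p)$ with $\|p\|\le\kappa\|X'-X\|$.

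**Theorem 5** *Let $A$ be a family through $X$ with $\mathcal Z\cap\ker A'^*=\{0\}$. Suppose that every eigenvalue in $\Lambda$ is simple or defective, or that the family is complex. Then (E) and (R) hold.*

Generic complex families need far fewer parameters than this qualification demands.

**Theorem 6** *Let $\mathbb F=\mathbb C$, let the eigenvalues in $\Lambda$ have total multiplicity $m$, and suppose that one of them is derogatory. For each $\ell\ge1$ there is a nonempty Zariski open set of linear maps $\mathbb C^\ell\to\mathbb C^{n\times n}$ such that, for every complex family with $A'$ in this set, (R) holds if and only if $\ell\ge m$, and (E) holds if and only if $\ell\ge m+1$.*

Both properties are immediate when $\Phi\circ A$ is a submersion, that is, when the family is versal. For one eigenvalue, this requires $\sum(2i-1)n_i$ complex parameters. For the block sizes $5,3,2,2$, which occur in a subdivision problem mentioned in [9], versality requires 38 parameters, whereas (E) holds generically with 13.

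## 4 A Criterion for the Exact Chain Rule

Put $B=\Phi\circ A$, and let $\mathcal F=\{p:\chi(B(p))=0\}$ be the set of parameters at which the clusters are those of $X$. Let $K\subset\mathcal V$ be the kernel of the derivative of $\chi$ at $0$. We introduce a third property.

**(S)** The convex hull of the tangent cone to $\mathcal F$ at $0$ is $B'^{-1}(K)$.

**Lemma 1** *Properties (R) and (S) together imply (E).*

*Proof* Let $v\in\hat\partial(f\circ A)(0)$. Since $f\circ A$ is constant on $\mathcal F$, the vector $v$ is a regular normal to $\mathcal F$. By (S), it annihilates the kernel of $(\chi\circ B)'(0)$. Hence $v$ is the gradient at $0$ of $\eta\circ\chi\circ B$ for some real linear functional $\eta$.

Let $Y$ be the gradient of $\eta\circ\chi\circ\Phi$ at $X$, so that $A'^*Y=v$. Given $X'$, put $\epsilon=\|X'-X\|$ and choose $p$ by (R). Then

$$
\begin{aligned}
f(X')-f(X)=f(A(p))-f(X)&\ge\langle v,p\rangle-o(\epsilon)\\
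&=\eta(\chi(B(p)))-o(\epsilon)\\
&=\eta(\chi(\Phi(X')))-o(\epsilon)=\langle Y,X'-X\rangle-o(\epsilon).
\end{aligned}
$$

Thus $Y\in\hat\partial f(X)$. The opposite inclusion in (E) always holds. $\square$

To verify (R) and (S), we expand (4). For one eigenvalue, put $s=1/\lambda$ and $G(s)=\operatorname{diag}(s^{n_i})Z(1/s)$. The entry $G_{ij}$ is an arbitrary combination of the powers $s^b$ with

$$n_i-\min(n_i,n_j)<b\le n_i .$$

Let $e_r(G)$ be the sum of the principal minors of order $r$. Then

$$1+\sum_k c_ks^k=\det(I-G)=\sum_r(-1)^re_r(G).$$

The polynomial $e_r(G)$ is homogeneous of degree $r$ in $Z$, and its degree in $s$ is at most $M_r=n_1+\dots+n_r$. For $M_{r-1}<k\le M_r$, put $\delta_k=r$, and let $F_k$ be the coefficient of $s^k$ in $(-1)^re_r(G)$. It follows that

$$c_k=F_k+\text{terms of degree greater than }\delta_k . \tag{6}$$

Let $F$ list the $F_k$ for all factors of $\mathcal V$. The space $K$ is defined by the linear ones, or equivalently by $\operatorname{tr}G=0$ in each factor.

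Call a zero $u$ of $F\circ B'$ *essential* if it is an isolated zero of nonzero Brouwer degree on some affine subspace through $u$ whose real dimension equals that of the target space. A zero at which the derivative is surjective is essential.

**Lemma 2** *Every tangent vector to $\mathcal F$ at $0$ is a zero of $F\circ B'$, and every essential zero is such a tangent vector. If an essential zero exists, then (R) holds.*

*Proof* By (6), the maps

$$\Psi_t(u)=\big(t^{-\delta_k}c_k(B(tu))\big)_k$$

converge to $F\circ B'$ as $t\downarrow0$, uniformly on bounded sets. This proves the first claim.

Take a small ball around an essential zero in its affine subspace. By homotopy invariance of the degree, there is $\rho>0$ such that, for all small $t$, the image of this ball under $\Psi_t$ contains the ball of radius $\rho$ about $0$. Solving $\Psi_t=0$ in arbitrarily small balls proves the second claim.

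Finally, if $\epsilon=\|X'-X\|$, then $c_k(\Phi(X'))=O(\epsilon^{\delta_k})$. Take $t=\kappa_0\epsilon$, with $\kappa_0$ a large constant. The vector with entries $t^{-\delta_k}c_k(\Phi(X'))$ then has norm less than $\rho$. It therefore equals $\Psi_t(u)$ for some $u$ in the fixed ball, and $p=tu$ satisfies (R). $\square$

**Lemma 3** *Property (E) implies (R) and (S).*

*Proof* We use the equality $\operatorname{conv}T=K$, proved independently in Lemma 5 below, where $T$ is the tangent cone to $\chi^{-1}(0)$ at $0$. Let $f$ be the indicator function of the set $\chi\circ\Phi=0$. Then $\hat\partial f(X)=K^\perp$. So (E) says that the polar of the tangent cone to $\mathcal F$ is $(B'^{-1}(K))^\perp$, which gives (S).

If (R) fails, there are matrices $X_i$ with $0<\epsilon_i=\|X_i-X\|\le1/i$ whose clusters are attained by no $p$ with $\|p\|\le i\epsilon_i$. After passing to a subsequence, the vectors $\chi(\Phi(X_i))$ are distinct and nonzero. Let $f=-\sqrt i\,\epsilon_i$ on matrices with the clusters of $X_i$, and let $f=0$ elsewhere. Then $f(A(p))\ge-o(\|p\|)$, so $0\in\hat\partial(f\circ A)(0)$. But $\hat\partial f(X)$ is empty, so (E) fails. $\square$

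## 5 Proof of Theorem 5

### 5.1 A grading

Give the coefficient of $\lambda^a$ in $Z_{ij}$ the weight $w=n_i+n_j-2a\ge2$, and let $\tau_t$ multiply it by $t^w$. Scaling the rows, the columns and $\lambda$ in (4) gives

$$c_k(\tau_tZ)=t^{2k}c_k(Z),\qquad F_k(\tau_tZ)=t^{2k}F_k(Z). \tag{7}$$

Write $\mathcal V=\mathcal H\oplus\mathcal U$, where $\mathcal H$ has weight two and $\mathcal U$ contains the higher weights. The coordinates of $\mathcal H$ are the coefficients of $s$ in the entries $G_{ij}$ with $n_i=n_j$. For one eigenvalue, an element $h\in\mathcal H$ thus consists of a square matrix $h_\nu$ for each block size $\nu$ that occurs. We have

$$K=(K\cap\mathcal H)\oplus(K\cap\mathcal U),$$

and $K\cap\mathcal H$ is defined by $\sum_\nu\operatorname{tr}h_\nu=0$ in each factor.

Suppose that $Y^*$ commutes with $X$. In a Jordan basis its blocks are triangular Toeplitz. Let $C_\nu$ be the matrix formed from the diagonal values of its $\nu\times\nu$ blocks at $\mu$. Up to a positive factor, $Y$ acts on the corresponding part of $\mathcal H$ by

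$$h\mapsto\operatorname{Re}\sum_\nu\operatorname{tr}C_\nu h_\nu .$$

Reordering the basis as in [9, Lemma 1] makes $Y^*$ block triangular on this generalized eigenspace, with the $C_\nu$ as diagonal blocks. Hence membership of $Y$ in $\mathcal Z$ depends only on its restriction to $\mathcal H$. That restriction must lie in the cone $\mathcal Z_0$ defined by requiring, at each $\mu$, that all the $C_\nu-\theta_\mu I$ be nilpotent for a common scalar $\theta_\mu$.

### 5.2 One eigenvalue

In this subsection $\mathcal V$ has one factor. Call the eigenvalue *uniform* if all its blocks have the same size. Call $h\in K\cap\mathcal H$ *good* if

- the matrix $h_1$, when present, is nonderogatory, and
- $h$ is nilpotent if the eigenvalue is uniform.

**Lemma 4** *For every good $h$ there is $u\in\mathcal U$ such that $F(h+u)=0$ and $F'(h+u)$ is surjective.*

*Proof* Conjugating $Z(\lambda)$ by a constant matrix that mixes only blocks of equal size preserves $F$, $\mathcal H$ and $\mathcal U$. So we may assume that each $h_\nu$ is upper Hessenberg, with ones on the subdiagonal of $h_1$. In the uniform case we may also assume that $h$ is strictly lower triangular.

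Set the coefficient of $s^{n_i}$ in $g_i=G_{i,i-1}$ equal to one. This coefficient is a coordinate of $\mathcal U$ unless $n_{i-1}=n_i=1$, in which case it already equals one. Set the other coordinates of $\mathcal U$ below the diagonal to zero. Then $G$ is upper Hessenberg, and $g_i$ is monic of degree $n_i$. Consequently

$$e_r(G)=(-1)^{r-1}\sum_iG_{i,i+r-1}\,g_{i+1}\cdots g_{i+r-1}+Q_r, \tag{8}$$

where $Q_r$ involves only entries $G_{ij}$ with $j-i<r-1$.

For $M_{r-1}<k\le M_r$, let $x_k$ be the coefficient of $s^{k-M_r+n_1}$ in $G_{1r}$. In (8) it multiplies, up to sign, a monic polynomial of degree $k$. Hence $F_k$ equals $\pm x_k$ plus terms involving only those $x_{k'}$ with $\delta_{k'}<r$, or with $\delta_{k'}=r$ and $k'>k$. This system is triangular, so its Jacobian is invertible.

In the uniform case, set all remaining coordinates of $\mathcal U$ to zero. Then $G$ is strictly lower triangular, so $F=0$, and we are done.

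Otherwise, let $q_1<q$ be the number of largest blocks. The coordinate $x_k$ belongs to $\mathcal H$ only when $k=M_{r-1}+1$ and $r\le q_1$. For $2\le r\le q_1$, replace that coordinate by the coefficient of $s^{n_1-n_{q_1+1}+1}$ in $G_{q_1+2-r,\,q_1+1}$. This is a coordinate of $\mathcal U$. In (8) it multiplies, up to sign, a monic polynomial of degree

$$(n_1-n_{q_1+1}+1)+(r-2)n_1+n_{q_1+1}=M_{r-1}+1 .$$

The system therefore remains triangular, and we can solve $F_2=\dots=F_m=0$ for $x_2,\dots,x_m$ with $h$ fixed. Finally, $F_1=-\sum\operatorname{tr}h_\nu$ vanishes, has nonzero derivative, and does not depend on $u$. $\square$

Let $\mathcal N=\chi^{-1}(0)$, and let $T$ be its tangent cone at $0$. By (6) and (7), $T$ is invariant under $\tau_t$, and $T\subset F^{-1}(0)\subset K$. The implicit function theorem, applied to $t^{-\delta_k}c_k(tZ)$, shows that

$$T=F^{-1}(0)\quad\text{near every zero of }F\text{ at which }F'\text{ is surjective}. \tag{9}$$

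**Lemma 5**

(a) $\operatorname{conv}(T\cap\mathcal U)=K\cap\mathcal U$.

(b) *If the eigenvalue is defective, then $K\cap\mathcal H\subset T$.*

(c) $\operatorname{conv}T=K$.

(d) *Every normal to the set of nilpotent matrices has only one distinct eigenvalue. The normals to $\mathcal N$ at $0$, and the normals to $T$ at any point, lie in $\mathcal Z$.*

*Proof* (a) If $G$ has only one nonzero entry, and that entry is off the diagonal, then $\det(I-G)=1$. So $T$ contains the off-diagonal coordinate axes.

Modulo these axes, $K\cap\mathcal U$ is spanned by the elements $s^b(E_{ii}-E_{11})$ with $i\ge2$ and $2\le b\le n_i$. Put $x=ts^b$ and $a=\lfloor n_1/b\rfloor$. In rows and columns $1$ and $i$, take

$$G=\begin{pmatrix}-x-x^2-\dots-x^a&x^a\\-x&x\end{pmatrix}.$$

Since $n_1-n_i<ab\le n_1$ and $b\ge2$, this is an element of $\mathcal U$. Also $\det(I-G)=1$ for every scalar $t$. Differentiating at $t=0$ gives all scalar multiples of the required element, modulo off-diagonal coordinates of $\mathcal U$.

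(b) If the eigenvalue is not uniform, the good elements are dense in $K\cap\mathcal H$. For a good $h$, Lemma 4 and (9) give $h+u\in T$. Then $t^{-2}\tau_t(h+u)\to h$ as $t\downarrow0$, and $T$ is closed.

If the eigenvalue is uniform, then $n_1\ge2$. A matrix $h$ of trace zero is similar to a matrix with zero diagonal, so $h=h'+h''$ with $h'$ and $h''$ nilpotent. The polynomial matrix

$$\lambda^{n_1-2}(\lambda I-th')(\lambda I-th'')$$

has determinant $\lambda^m$. It defines a curve in $\mathcal N$ with tangent $h$.

(c) For a defective eigenvalue, use (a) and (b). Otherwise $T$ is the set of nilpotent matrices, whose convex hull is the space of matrices of trace zero.

(d) Apply (c) at an arbitrary nilpotent matrix $N$. Submersions preserve regular normals and normals [14, Exercise 6.7]. So the regular normals to the nilpotent matrices at $N$ are the combinations of the derivatives of the coefficients of the characteristic polynomial. These derivatives are $Z\mapsto-\operatorname{tr}N^{k-1}Z$. Thus a regular normal $Y$ has $Y^*$ equal to a polynomial in $N$.

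Commuting with the base point and having only one eigenvalue both pass to limits. This proves the assertions about nilpotent matrices and about $\mathcal N$. Normals to $T$ are normals to $\mathcal N$ at $0$, by [14, Proposition 6.27]. $\square$

### 5.3 Choice of the component of weight two

We return to general $\Lambda$. The set $\mathcal N$ is a product of real algebraic sets. By curve selection, their tangent vectors are derivatives of curves, so $T$ is the product of their tangent cones. Hence (9) and parts (a), (c) and (d) of Lemma 5 hold for the product. In particular, $K^\perp\subset\mathcal Z$.

Let $L_1\subset\mathcal H$ be a real subspace whose annihilator $L_1^\perp$, taken in the dual of $\mathcal H$, meets $\mathcal Z_0$ only at $0$. For a set $I$ of uniform eigenvalues in $\Lambda$, put

$$D_I=\{h\in K\cap\mathcal H:\ h^\mu\text{ is nilpotent for }\mu\in I\},\qquad V_I=L_1\cap D_I .$$

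Here $h^\mu$ is the component of $h$ at $\mu$.

**Lemma 6**

(a) *If $\mu\notin I$ has blocks of size one, then $h_1^\mu$ has simple eigenvalues on an open dense subset of $V_I$.*

(b) *If $\mathbb F=\mathbb C$ and $L_1$ is a complex subspace, then all the $h^\mu$ with $\mu\in I$ are nonderogatory on an open dense subset of $V_I$, and $\operatorname{conv}V_I=K\cap L_1$.*

*Proof* (a) By Lemma 5(d), the normals to $D_I$ lie in $\mathcal Z_0$. Their components at $\mu$ are scalar. By [14, Theorem 6.42], every normal to $V_I$ is the sum of such a normal and an element of $L_1^\perp$.

It follows that no nonzero nilpotent $C$ supported on the component $h_1^\mu$ is normal to $V_I$. Indeed, subtracting the normal to $D_I$ would give an element of $L_1^\perp\cap\mathcal Z_0$. So $C$ would be scalar, and hence zero.

In a given nonempty open subset of $V_I$, choose a point where $H=h_1^\mu$ has the largest number of distinct eigenvalues. The multiplicities are then locally constant on $V_I$. Suppose that an eigenvalue $\beta$ is multiple. The block representing $H$ on the corresponding invariant subspace can be chosen analytically in $H$, with derivative given by compression to that subspace. Its trace-free part $H^0$ is nilpotent at all nearby points of $V_I$.

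After moving the point if necessary, either $H^0\ne0$ at the point, or $H^0=0$ throughout a neighborhood in $V_I$. In the first case consider the function $\operatorname{Re}\operatorname{tr}(H^0)^2$. In the second, consider the real part of an off-diagonal entry of $H^0$. In either case the function vanishes on $V_I$ near the point, and its gradient is a nonzero nilpotent matrix. For real $H$ and nonreal $\beta$, this gradient is a sum of two conjugate nilpotents on complementary spectral subspaces, so the same conclusion holds. This contradicts the preceding paragraph. Thus simple spectrum is dense, and it is clearly open.

(b) All dimensions here are complex. The set $D_I$ is defined by $k$ homogeneous equations: the coefficients of the characteristic polynomials for $\mu\in I$, and the traces for $\mu\notin I$.

In a given nonempty open subset of $V_I$, choose $h$ to maximize the sum of the ranks of the powers of the $h^\mu$, $\mu\in I$. Near $h$, the set $V_I$ then lies in the manifold $\mathcal O\subset D_I$ on which these matrices keep their Jordan forms. Let $\mathcal C$ be the normal space of $\mathcal O$ at $h$. It is the product of their centralizers and of the scalars at the other eigenvalues.

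Let $h^\mu$ have $\gamma_\mu$ Jordan blocks, and put $e=\sum_{\mu\in I}(\gamma_\mu-1)$. The formula for the dimension of a centralizer gives

$$\dim\mathcal C\ge k+2e .$$

A matrix commuting with $h^\mu$ has only one eigenvalue if and only if its restriction to $\ker h^\mu$ does. So $\mathcal C\cap\mathcal Z_0$ is defined in $\mathcal C$ by $e$ homogeneous equations. Since $L_1^\perp\cap\mathcal Z_0=\{0\}$, it follows that $\dim(L_1^\perp\cap\mathcal C)\le e$. Therefore

$$\dim L_1-k\le\dim_hV_I\le\dim L_1-\dim\mathcal C+\dim(L_1^\perp\cap\mathcal C)\le\dim L_1-k-e .$$

Hence $e=0$, which proves the first assertion.

At such points the $k$ equations have independent differentials, and their span lies in $\mathcal Z_0$. The differentials therefore remain independent on $L_1$. So the equations define a generically reduced complete intersection in $L_1$, and by the unmixedness theorem their ideal is radical. A linear form vanishing on $V_I$ is thus a combination of the linear equations, which are the traces. Since $V_I$ is a complex cone, its convex hull is $K\cap L_1$. $\square$

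### 5.4 Completion of the proof

Let $L$ be the range of $B'$. The hypothesis of Theorem 5 says that $L^\perp\cap\mathcal Z=\{0\}$. We prove that

(i) $F|_L$ has a zero at which its derivative is surjective;

(ii) $\operatorname{conv}(T\cap L)=K\cap L$.

*Step 1: a limiting subspace.* Since $\mathcal H^\perp\subset\mathcal Z$, we have $L+\mathcal H=\mathcal V$. Put $L_1=L\cap\mathcal H$. For some real linear map $\phi:\mathcal U\to\mathcal H$,

$$L=\{h+\phi(u)+u:\ h\in L_1,\ u\in\mathcal U\}.$$

The annihilator of $L_1$ is the restriction of $L^\perp$ to $\mathcal H$, so it meets $\mathcal Z_0$ only at $0$. As $t\downarrow0$, the subspaces

$$L^t=t^2\tau_t^{-1}L=\{h+\phi(t^{-2}\tau_tu)+u:\ h\in L_1,\ u\in\mathcal U\}$$

converge to $L^0=L_1\oplus\mathcal U$, and $(L^0)^\perp\cap\mathcal Z=\{0\}$. By (7), it suffices to prove (i) and (ii) for $L^t$ with one small $t>0$.

*Step 2: property (i).* Let $I$ contain all the uniform eigenvalues. By Lemma 6, some $h\in V_I$ is good at every eigenvalue. Part (b) of that lemma is needed only if there is a multiple nondefective eigenvalue, and then the family is complex.

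Lemma 4 gives $z\in L^0$ with $F(z)=0$ and $F'(z)$ surjective. By (9) and Lemma 5(d), $(\ker F'(z))^\perp\subset\mathcal Z$. This space therefore meets $(L^0)^\perp$ only at $0$, so $F'(z)$ remains surjective on $L^0$. The implicit function theorem gives (i) for $L^t$.

*Step 3: property (ii).* Now let $I$ be the set of nondefective eigenvalues in $\Lambda$. Lemma 5(b) gives $V_I\subset T$. If all members of $I$ are simple, then $V_I=K\cap L_1$. Otherwise $\operatorname{conv}V_I=K\cap L_1$ by Lemma 6(b). Together with Lemma 5(a), this proves (ii) for $L^0$.

We claim that every $z\in T\cap L^0$ is a limit of points $z_t\in T\cap L^t$. By compactness, there is $\epsilon>0$ such that, for small $t$, every unit vector in $(L^t)^\perp$ has distance greater than $\epsilon$ from $\mathcal Z$. Let $z_t$ minimize

$$\operatorname{dist}(y,L^t)+\epsilon\|y-z\|\qquad\text{over }y\in T .$$

Then $\|z_t-z\|\le\operatorname{dist}(z,L^t)/\epsilon\to0$. If $z_t\notin L^t$, the first order condition places a unit vector of $(L^t)^\perp$ within $\epsilon$ of a normal to $T$. Lemma 5(d) excludes this, proving the claim.

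Since $K^\perp\subset\mathcal Z$, we have $K+L^0=\mathcal V$, and hence $K\cap L^t\to K\cap L^0$. Choose finitely many points of $T\cap L^0$ whose convex hull contains a neighborhood of $0$ in $K\cap L^0$. For small $t$, their approximations in $T\cap L^t$ have the same property in $K\cap L^t$. As $T$ is a cone, (ii) follows.

*Step 4: conclusion.* By (i), $F\circ B'$ has an essential zero, so (R) holds by Lemma 2.

By Lemma 5(d), $B'^*$ annihilates no nonzero normal to $\mathcal N$ at $0$. The criterion for metric regularity [14, Example 9.44] therefore gives

$$\operatorname{dist}(p,\mathcal F)=O\big(\operatorname{dist}(B(p),\mathcal N)\big)$$

near $0$. The tangent cone to $\mathcal F$ is thus $B'^{-1}(T)$, and (ii) gives (S). Lemma 1 completes the proof. $\square$

## 6 The Spectral Abscissa

*Proof of Theorem 4* Let $\Lambda$ be the active set, so that $\alpha$ is $\Lambda$-spectral. In case (a), introduce real parameters $x$ and $y_\mu$, and put

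$$\tilde A(p,x,y)=A(p)+xI+\sum_{\mu\in\Lambda}\mathrm i\,y_\mu\Pi_\mu(A(p)).$$

Here $\Pi_\mu(A(p))$ is the spectral projector of the cluster at $\mu$. If $\mathbb F=\mathbb R$, we require $y_{\bar\mu}=-y_\mu$. In case (b), use instead the complex family $\tilde A(p,z)=A(p)+zI$, with $z=x+\mathrm iy$.

In both cases $\alpha\circ\tilde A=\alpha\circ A+x$ near $0$, and

$$\mathcal Z\cap\ker\tilde A'^*=\mathcal Z_\alpha\cap\ker A'^*=\{0\}.$$

If $v\in\hat\partial(\alpha\circ A)(0)$, then $(v,1,0)\in\hat\partial(\alpha\circ\tilde A)(0)$. Theorem 5 gives $Y\in\hat\partial\alpha(X)$ with $\tilde A'^*Y=(v,1,0)$. In particular $A'^*Y=v$, which proves (5).

Now let $\mathbb F=\mathbb C$, and let $\mu$ be the only active eigenvalue. Theorem 1 gives $\partial^\infty\alpha(X)\subset\mathcal Z_\alpha$. Since $\ker A'^*$ is a subspace, it remains to show that $Y$ or $-Y$ is a horizon subgradient whenever $Y\in\mathcal Z_\alpha$.

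Let $N$ and $C$ be the restrictions of $X-\mu I$ and $Y^*$ to the active generalized eigenspace. The variety of commuting nilpotent pairs is irreducible [2]. So $(N,C)$ is a limit of such pairs $(N_k,C_k)$ in which $N_k$ has one Jordan block. Then $C_k$ is a polynomial in $N_k$ without constant term. After changing the sign of $Y$ if necessary and passing to a subsequence, its linear coefficient has nonnegative real part.

Form $X_k$ by replacing $N$ with $N_k$, and extend $C_k$ by zero on the other generalized eigenspaces. By (1), the matrix $Y_k=(\Pi_\mu/m_\mu+kC_k)^*$ belongs to $\hat\partial\alpha(X_k)$. Since $Y_k/k\to Y$, we have $Y\in\partial^\infty\alpha(X)$. $\square$

*Proof of Corollary 1* We first check (1) for $\mathbb F=\mathbb R$. A real matrix satisfying (1) is a regular subgradient by restriction. Conversely, a regular subgradient is a regular normal to the set $\chi\circ\Phi=0$. By Lemma 5(c), it has the polynomial form in (1).

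The directions $\sum z_\mu\Pi_\mu$, with $z_{\bar\mu}=\bar z_\mu$, give

$$\operatorname{Re}\sum m_\mu\theta_{\mu1}z_\mu\le\max\operatorname{Re}z_\mu .$$

This forces the stated conditions on $\theta_{\mu1}$. For defective $\mu$, adding $-tE_{21}$ to a largest Jordan block, and to its conjugate if $\mu$ is nonreal, leaves $\alpha$ unchanged for $t>0$. This gives $\operatorname{Re}\theta_{\mu2}\ge0$.

For either field, existence of $Y$ now follows from (5). The differences of matrices satisfying (1) span a real subspace $\mathcal P\subset\mathcal Z_\alpha$, which gives uniqueness.

At a derogatory eigenvalue, take a nonzero $Y_0$ whose adjoint commutes with $X$ and maps one Jordan chain into another, adding its conjugate when necessary to make it real. Then $Y_0\notin\mathcal P$ and $\mathcal P+\mathbb RY_0\subset\mathcal Z_\alpha$. Since $A'^*$ is injective on this larger space, $A'^*\mathcal P$ is a proper subspace of the parameter space. So the set in (5) has empty interior. At a sharp minimizer it would contain a ball. $\square$

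Three examples show the role of the hypotheses.

**Example 1** *Some qualification is needed.* For $A(p)=J+p\operatorname{diag}(1,1,-1)$, we have $\alpha(A(p))=|\operatorname{Re}p|$. No regular subgradient is a multiplier at the minimizer $0$. The multipliers in Theorem 2 have $a=\frac14$.

**Example 2** *With real parameters, multiple nondefective eigenvalues must be excluded.* Let $\mathbb F=\mathbb C$ and $X=\operatorname{diag}(\mu I_m,X_2)$, where $m\ge2$ and $\mu$ is active and is not an eigenvalue of $X_2$. Take

$$A(H,Z)=\operatorname{diag}(\mu I+H,\ X_2+Z),$$

with $H$ Hermitian and $Z$ arbitrary. A skew-Hermitian matrix with real spectrum is zero, so $\mathcal Z_\alpha\cap\ker A'^*=\{0\}$. Since $\alpha(A(H,Z))\ge\alpha(X)+H_{11}$, the pair $(E_{11},0)$ is a regular subgradient of $\alpha\circ A$. But every element of $A'^*\hat\partial\alpha(X)$ has a scalar first component.

**Example 3** *With several active eigenvalues, (2) is not sufficient.* Let $X\in\mathbb C^{6\times6}$ have the eigenvalue $0$ with blocks of sizes $4$ and $1$, and the simple eigenvalue $\mathrm i$. For $p\in\mathbb C^5$, move the latter to $\mathrm i+p_4+p_5$, and perturb the former by

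$$Z(\lambda)=\begin{pmatrix}p_1\lambda^2+p_2\lambda+p_3&p_4\\p_5&0\end{pmatrix}.$$

These parameters are all the coordinates of $\mathcal U$. Horizon subgradients vanish on $\mathcal H$, so (2) holds.

The cluster at $0$ consists of the roots of

$$\lambda^5-p_1\lambda^3-p_2\lambda^2-p_3\lambda-p_4p_5 .$$

Suppose that $\alpha(A(p))\le\|p\|$. The roots sum to zero, so their real parts are $O(\|p\|)$. Their squares sum to $2p_1$, so the roots are $O(\|p\|^{1/2})$. Hence $p_4p_5=O(\|p\|^{5/2})$, and $\min(|p_4|,|p_5|)=o(\|p\|)$. Therefore

$$\alpha(A(p))\ge\max\{0,\operatorname{Re}(p_4+p_5)\}\ge\operatorname{Re}p_4-o(\|p\|).$$

The final bound also holds when $\alpha(A(p))>\|p\|$. So $(0,0,0,1,0)\in\hat\partial(\alpha\circ A)(0)$. But the last two coordinates of every element of $A'^*\hat\partial\alpha(X)$ are equal.

## 7 Generic Complex Families

In this section dimensions are complex, and $m$ is the total multiplicity of $\Lambda$. The next lemma is due to Panyushev, Premet and Yakimova [13, Section 5]. We include a proof in our coordinates.

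**Lemma 7** *The cone $F^{-1}(0)$ has pure codimension $m$ in $\mathcal V$.*

*Proof* It suffices to treat one eigenvalue. Assign the new weight $(i+j)^2$ to all coefficients of $Z_{ij}$. A term of $e_r$ comes from a set $S$ of $r$ indices and a permutation $\pi$ of $S$. Its weight satisfies

$$\sum_{i\in S}(i+\pi i)^2\ge\frac1r\Big(2\sum_{i\in S}i\Big)^2\ge r(r+1)^2 .$$

Equality holds throughout only for $S=\{1,\dots,r\}$ and $\pi i=r+1-i$. So the parts of lowest weight of the $F_k$ with $\delta_k=r$ are, up to sign, the first $n_r$ coefficients of

$$\prod_{i+j=r+1}Z_{ij}(\lambda).$$

They vanish when this product is divisible by $\lambda^{n_r}$. That condition defines a union of coordinate subspaces of codimension $n_r$. Different values of $r$ involve disjoint variables, so all the parts of lowest weight together define a cone of codimension $m$.

Passing to these parts cannot decrease the dimension of the zero set. Since $F$ has only $m$ components, the result follows. $\square$

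*Proof of Theorem 6* As $\Phi'$ is surjective, it suffices to consider generic $B'$.

If $\ell<m$, the image of $\chi\circ B$ has measure zero, whereas $\chi\circ\Phi$ covers a neighborhood of $0$. So (R) fails, and by Lemma 3 so does (E).

Let $\ell\ge m$. By Lemma 7, the zero set $W$ of $F\circ B'$ has dimension $\ell-m$. Each of its points is an isolated zero on a suitable complex affine subspace of dimension $m$. An isolated zero of a holomorphic map has positive degree, so every point of $W$ is essential. By Lemma 2, (R) holds and $W$ is the tangent cone to $\mathcal F$.

If $\ell=m$, then $W=\{0\}$. The codimension of $K$ is the sum, over $\Lambda$, of the largest block sizes. This is less than $m$, because some eigenvalue is derogatory. Hence $B'^{-1}(K)\ne\{0\}$, so (S) and (E) fail.

Finally, let $\ell\ge m+1$. Since $W$ is a complex cone, (S) will follow if $F^{-1}(0)\cap L$ spans $K\cap L$, where $L$ is the range of $B'$. This holds for $L=\mathcal V$ by Lemma 5(c), which settles the case $\ell\ge\dim\mathcal V$.

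Otherwise, descend from $\mathcal V$ to $L$ by general hyperplane sections. Before each cut, the cone in the current subspace $L'$ has dimension at least two. Its projectivization is a complete intersection of positive dimension, and is therefore connected [10, Chapter III, Exercise 5.5]. Give it the reduced structure. By Bertini's theorem, a general hyperplane section $\xi=0$ is reduced.

If a linear form $\xi'$ vanishes on this section, then $\xi'/\xi$ is a regular function on a connected reduced projective variety. It is therefore a constant $c$. By induction, $\xi'-c\xi$ vanishes on $K\cap L'$. Hence $\xi'$ vanishes on $K\cap L'\cap\ker\xi$, and the spanning property survives the cut.

This property is constructible in $L$, so it holds on a nonempty Zariski open set. Lemma 1 gives (E). $\square$

## 8 Concluding Remarks

Under the hypotheses of Theorem 4, the existence of a multiplier satisfying the linear conditions (1) is equivalent to $0\in\hat\partial(\alpha\circ A)(0)$. No description of the nonregular subgradients is required. Corollary 1 also shows that, for complex matrices, a sharp minimizer whose only active eigenvalue is derogatory and defective must violate (2).

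Our equalities concern regular subgradients, and we make no claim of equality in the last inclusion of (3). Families with few parameters generally fall outside our hypotheses, and Example 1 shows that nonregular subgradients can be needed for them. For all spectral functions at once, Lemmas 1 and 3 characterize exactness. For the spectral abscissa alone, we do not know the smallest number of generic parameters that suffices.
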